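# RATE-OPTIMAL KERNELS FOR CLUSTERING TWO CENTERED GAUSSIANS WITH COMMUTING COVARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quadratic kernels cluster $n\asymp p$ Gaussian vectors of dimension $p$ when the class covariances satisfy $\operatorname{tr}(C_1-C_2)^2\gg\sqrt p$. An oracle who knows the covariances only needs $\operatorname{tr}(C_1-C_2)^2\gg1$. We determine how much of this gap can be closed when the covariances commute and their common eigenbasis is unknown. We consider two centered equiprobable classes with $p=O(n)$. For every well-conditioned spectrum of the average covariance, the minimax separation is of order $\max\{1,\sqrt{D/n}\}$, where $D$ is an explicit function of that spectrum and of $n$. There is no logarithmic loss. A data-driven kernel attains this rate by spectral clustering, and the lower bound holds even if all labels but one are revealed. When $n\asymp p$, no such spectrum allows a better rate than $\sqrt p$. For larger $n$, the best rate over these spectra is $\max\{1,p^{3/2}/n\}$. An evenly spread spectrum thus gives the oracle rate at $n\asymp p^{3/2}$, whereas affine-invariant methods require $n\gtrsim p^2$.

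***Index Terms*—** Spectral clustering, quadratic kernels, common principal components, minimax lower bounds.

## I. INTRODUCTION

In large dimension, two populations may have equal means and differ only through their covariances. Random matrix analyses have shown that standard kernel spectral clustering makes poor use of such differences [2]. Tiomoko Ali, Kammoun and Couillet [1] addressed this with kernels whose linear part is damped by a factor $p^{-1/2}$. For $n\asymp p$, these kernels remain sensitive to the means and have a phase transition at $\operatorname{tr}(C_1-C_2)^2\asymp\sqrt p$. The same scaling is studied in [3], [4].

In [1], this rate is described as optimal by comparison with the Neyman–Pearson test. That test is in fact more sensitive: with known well-conditioned covariances, its transition is at $\operatorname{tr}(C_1-C_2)^2\asymp1$ (see [5]). Any obstruction at $\sqrt p$ must therefore come from having to learn the covariances. The cost of learning the parameters is well understood when the classes differ in their means [6], [7]. For covariances, limits are known in supervised quadratic discriminant analysis, with positive results under sparsity in a known basis [8], [9].

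This article asks how far the rate of [1] can be improved under a structure that singles out no basis: we assume that $C_1$ and $C_2$ commute. This is the common principal components model of Flury [10], also used in model-based clustering [11]. It still has of order $p^2$ parameters, so counting parameters suggests no gain.

We find the minimax separation for two centered classes, up to constants, for each well-conditioned spectrum of $(C_1+C_2)/2$. There is no gain in the regime $n\asymp p$ of [1]. When $n\gg p$ and the spectrum is spread out, the rate improves from $p/\sqrt n$ to $p^{3/2}/n$, until it reaches the oracle rate. To our knowledge, neither this clustering rate nor its dependence on the spectrum was known.

Our kernel applies the banding idea of [12] in the eigenbasis of a sample covariance matrix. Its shape is suggested by the Cauchy profile of eigenvector overlaps found in [13], [14]. We do not use those asymptotic results, as we need bounds for arbitrary spectra and arbitrarily small $p/n$. The lower bound uses concentration for weakly tilted Haar measures, a standard tool for matrix integrals [15].

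*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. We write $\ell(M)$ for the increasingly ordered eigenvalues of a symmetric matrix $M$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the parameter $\kappa$ below.

## II. MODEL AND MAIN RESULTS

Let $y_1,\dots,y_n$ be independent uniform signs, with $n\ge3$. Given these labels, the observations are independent, with

$$x_r\sim\mathcal N(0,\,C^\circ+y_r\Delta),\qquad C^\circ=\tfrac12(C_1+C_2),\quad \Delta=\tfrac12(C_1-C_2).$$

**Assumption 1** (Growth rate and conditioning). *For some $\kappa\ge1$, we have $p\le\kappa n$, and the spectrum $\lambda=\ell(C^\circ)$ lies in $[1/\kappa,\kappa]^p$.*

**Assumption 2** (Common principal components). *$C_1C_2=C_2C_1$.*

Let $\mathcal P(\lambda,\rho)$ be the set of commuting pairs of nonnegative definite matrices with $\ell(C^\circ)=\lambda$ and $\|\Delta\|_F^2\ge\rho$. The error of an estimate $\hat y\in\{\pm1\}^n$ is

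$$\operatorname{err}(\hat y)=\frac1n\min_{\varsigma=\pm1}\#\{r:\hat y_r\ne\varsigma y_r\}.$$

For $\lambda\in\mathbb R^p$ and $t>0$, call a set $B\subset\{1,\dots,p\}$ *$t$-unresolved* if

$$\operatorname{diam}_\lambda B\triangleq\max_{i,j\in B}|\lambda_i-\lambda_j|\le\sqrt{t|B|}.$$

For $t=1/n$, the right side is the size of the sampling noise in a covariance matrix of dimension $|B|$. Let $D(\lambda,t)$ be the maximum of $\sum_B|B|^2$ over all partitions of $\{1,\dots,p\}$ into $t$-unresolved sets. Define

$$D\triangleq D(\lambda,1/n),\qquad \rho_*\triangleq\max\{1,\sqrt{D/n}\}.$$

Singletons are unresolved, so $p\le D\le p^2$. Our first result is that no method works below $\rho_*$.

**Theorem 1** (Lower bound). *Under Assumption 1, there are constants $a_\kappa,c_\kappa>0$ such that, for all $0<a\le a_\kappa$,*

$$\inf_{\hat y}\ \sup_{\mathcal P(\lambda,a\rho_*)}\mathbb E\operatorname{err}(\hat y)\ \ge\ \frac12-c_\kappa a^{1/4}-\frac1{2\sqrt n}.$$

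*The estimator may depend on $\lambda$ and $a$. Moreover, under a suitable prior on $\mathcal P(\lambda,a\rho_*)$, every guess of one label from all the observations and all the other labels is wrong with probability at least $\frac12-c_\kappa\sqrt a$.*

We now construct a kernel that attains $\rho_*$. For $\ell\in\mathbb R^p$ and $t>0$, define bandwidths and weights by

$$\eta_i=\max_{B\ni i}\frac{(t|B|)^2}{\max\{\sqrt{t|B|},\operatorname{diam}_\ell B\}^3},\qquad
\varphi_{ij}=\frac{4\eta_i\eta_j}{(\ell_i-\ell_j)^2+(\eta_i+\eta_j)^2}\in(0,1].\tag{1}$$

When $\ell$ is sorted, the maximum is attained on an interval of indices. The weights are therefore computable in polynomial time.

Given $m$ pilot observations, diagonalize $S=\frac1m\sum_r x_rx_r^{\mathsf T}=\sum_i\ell_iv_iv_i^{\mathsf T}$. Fix $L\ge1$, compute (1) with $t=L/n$, and set

$$K(x,x')=\sum_{i,j=1}^p\varphi_{ij}\,(v_i^{\mathsf T}x)(v_j^{\mathsf T}x)(v_i^{\mathsf T}x')(v_j^{\mathsf T}x').\tag{2}$$

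Replacing every $\varphi_{ij}$ by $1$ gives $(x^{\mathsf T}x')^2$, the quadratic part of the kernels in [1].

The algorithm splits the indices into three folds $I_1,I_2,I_3$ whose sizes differ by at most one.

1. Build $K$ with pilot $I_1$. Center the rows and columns of $\{K(x_r,x_{r'})\}_{r\in I_2,r'\in I_3}$. Label $I_2\cup I_3$ by the signs of the leading pair of singular vectors.
2. Repeat with pilot $I_2$ to label $I_1\cup I_3$.
3. Flip the second labeling if it disagrees with the first on more than half of $I_3$. Use it to label $I_1$.

**Theorem 2** (Upper bound). *Under Assumptions 1 and 2, if $\|\Delta\|_F^2\ge\rho$, this algorithm satisfies*

$$\mathbb E\operatorname{err}(\hat y)\lesssim\frac1L+\frac1\rho+\frac{LD}{n\rho^2}.$$

*In particular, $\mathbb E\operatorname{err}(\hat y)\lesssim1/L$ throughout $\mathcal P(\lambda,L\rho_*)$.*

The algorithm does not use $\lambda$ or $D$. Its only parameter $L$ sets the target accuracy. As $n\to\infty$, the two theorems show that the minimax error tends to $0$ if $\rho/\rho_*\to\infty$, and to $\frac12$ if $\rho/\rho_*\to0$.

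Theorem 2 rests on two facts about the pilot. The weights retain almost all of $\Delta$, and their total mass is of order at most $LD$.

**Theorem 3** (Pilot eigenvectors and eigenvalues). *Under Assumptions 1 and 2, with $m\asymp n$,*

$$\mathbb E\sum_{i,j}(1-\varphi_{ij})(v_i^{\mathsf T}\Delta v_j)^2\lesssim\frac{\|\Delta\|_F^2}{L},\tag{3}$$

$$\mathbb E\|\ell(S)-\lambda\|^2\lesssim\frac Dn,\qquad \mathbb E\sum_{i,j}\varphi_{ij}\lesssim LD.\tag{4}$$

No eigenvalue gap or limiting spectral density is required.

## III. APPLICATIONS

Assumption 1 is in force throughout this section. The full index set is $(\kappa^2/p)$-unresolved, so Lemma 1(i) below gives

$$D\gtrsim p^3/n.\tag{5}$$

Every spectrum therefore satisfies

$$\max\{1,p^{3/2}/n\}\lesssim\rho_*\le\max\{1,p/\sqrt n\}.$$

The two sides agree in the regime of [1].

**Corollary 1.** *If $n\asymp p$, then $\rho_*\asymp\sqrt p$ for every spectrum.*

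Thus the rate of [1] cannot be improved in the minimax sense, even if the covariances commute, the eigenvalues of $C^\circ$ are known and distinct, and the other labels are revealed.

Next, suppose that every interval of length $s$ contains at most $\kappa p(s+1/q)$ eigenvalues, for some $q\in[1,p]$. The size $w$ of a $(1/n)$-unresolved set then obeys $w\le\kappa p(\sqrt{w/n}+1/q)$. Hence $w\lesssim p/q+p^2/n$, and

$$D\lesssim p^2/q+p^3/n.$$

We call the spectrum *evenly spread* if the condition holds with $q=p$, as it does for $\lambda_i=1+i/p$ and $\kappa\ge2$.

**Corollary 2.** *For an evenly spread spectrum, $\rho_*\asymp\max\{1,p^{3/2}/n\}$. The oracle rate is then attained when $n\gtrsim p^{3/2}$. No spectrum allows it when $n=o(p^{3/2})$.*

If the spectrum has $q$ equispaced values in $[1,2]$, each of multiplicity $p/q$, then also $D\ge p^2/q$. Every exponent between $3/2$ and $2$ therefore occurs, as shown in Table I.

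Table I: Minimax separation, and sample size at which the oracle rate is reached, up to constants.

| Spectrum of $C^\circ$ | $\rho_*$ | Sample size |
|---|---|---|
| Constant | $\max\{1,\ p/\sqrt n\}$ | $p^2$ |
| $q$ equispaced values | $\max\{1,\ p/\sqrt{qn},\ p^{3/2}/n\}$ | $\max\{p^2/q,\ p^{3/2}\}$ |
| Evenly spread | $\max\{1,\ p^{3/2}/n\}$ | $p^{3/2}$ |

The gain is lost if the data are whitened and then treated in a rotation-invariant way. It is also lost without Assumption 2.

**Corollary 3.** *Let $\rho=o(p/\sqrt n)$ and $n\to\infty$. For every spectrum $\lambda$, the worst-case expected error tends to $\frac12$*

*(i) over $\mathcal P(\lambda,\rho)$, for every method invariant under invertible linear maps of the data;*

*(ii) over all pairs with $\ell(C^\circ)=\lambda$ and $\|\Delta\|_F^2\ge\rho$, commuting or not, for every method.*

*Proof.* Apply Theorem 1 to the pairs $I\pm\Delta'$ with $\|\Delta'\|_F^2\ge\kappa^2\rho$, for which $D=p^2$. Let $A$ be positive definite with $\ell(A^2)=\lambda$. The map $x\mapsto Ax$ produces a pair with spectrum $\lambda$ and separation at least $\rho$. For (i), choose $A$ commuting with $\Delta'$. For (ii), use one fixed $A$. ∎

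## IV. PROOFS

### A. Unresolved sets and weights

Let $w_i(\lambda,t)$ be the largest size of a $t$-unresolved set containing $i$. Any disjoint family of unresolved sets can be completed to a partition by singletons.

**Lemma 1.** *For $\lambda,\lambda'\in\mathbb R^p$, $t>0$ and $L\ge1$:*

*(i) $D(\lambda,Lt)\le12L\,D(\lambda,t)$;*

*(ii) $D(\lambda',t)\lesssim D(\lambda,t)+\|\lambda-\lambda'\|^2/t$;*

*(iii) $\sum_iw_i(\lambda,t)\le3D(\lambda,t)$.*

*Proof.* (i) Cut the range of an $Lt$-unresolved set $B$ into $q=\lceil2L\rceil\le3L$ equal intervals. Keep the pieces with at least $|B|/(2q)$ indices. They are $t$-unresolved, because $Lt|B|/q^2\le t|B|/(2q)$. They contain at least half of $B$, so their squared sizes sum to at least $|B|^2/(4q)$.

(ii) Let $B$ be $t$-unresolved for $\lambda'$, and put $B'=\{i\in B:(\lambda_i-\lambda_i')^2\le t|B|\}$. If $|B'|<|B|/2$, then $|B|^2\le\frac2t\sum_{i\in B}(\lambda_i-\lambda'_i)^2$. Otherwise, $B'$ is $18t$-unresolved for $\lambda$ and $|B|^2\le4|B'|^2$. Sum over a partition and use (i).

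(iii) Sort $\lambda$, so that each $w_i$ is attained on an interval of indices. Select disjoint unresolved intervals greedily, by decreasing size. The interval attaining $w_i$ meets a selected interval $B$ with $|B|\ge w_i$; assign $i$ to $B$. Each $B$ receives at most $3|B|$ indices. ∎

**Lemma 2.** *The quantities in (1), with $\psi_{ij}\triangleq1-\varphi_{ij}$, satisfy:*

*(i) $\eta_i\ge\sqrt t$, the map $\ell\mapsto\eta_i$ is $6$-Lipschitz in the sup norm, and $|\eta_i-\eta_j|\le6|\ell_i-\ell_j|$;*

*(ii) $\sum_{j:\ell_j\ne\ell_i}\psi_{ij}/(\ell_i-\ell_j)^2\lesssim1/t$ for every $i$;*

*(iii) $\sum_{i,j}\varphi_{ij}\lesssim D(\ell,t)$.*

*Proof.* (i) Taking $B=\{i\}$ gives the first claim. The second holds because $R\mapsto s^4/\max\{s,R\}^3$ is $3$-Lipschitz and diameters are $2$-Lipschitz. Exchanging $\ell_i$ and $\ell_j$ exchanges $\eta_i$ and $\eta_j$, which gives the third.

(ii) For $R\ge\eta_i$, take $B=\{j:|\ell_j-\ell_i|\le R\}$ and $s=\sqrt{t|B|}$. Then $\eta_i\ge\min\{s,s^4/(2R)^3\}$, so $t|B|\le3R^{3/2}\eta_i^{1/2}$. Summing over the scales $R=2^k\eta_i$ yields

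$$\sum_j\frac1{(\ell_i-\ell_j)^2+\eta_i^2}\lesssim\frac1t\sum_{k\ge0}2^{-k/2}\lesssim\frac1t.\tag{6}$$

The claim follows because, by (i),

$$\psi_{ij}=\frac{(\ell_i-\ell_j)^2+(\eta_i-\eta_j)^2}{(\ell_i-\ell_j)^2+(\eta_i+\eta_j)^2}\le\frac{37(\ell_i-\ell_j)^2}{(\ell_i-\ell_j)^2+\eta_i^2}.$$

(iii) By symmetry it suffices to sum over pairs with $\eta_j\le\eta_i$. Then (6) gives $\sum_{i,j}\varphi_{ij}\lesssim\sum_i\eta_i^2/t$. Let $B$ attain $\eta_i$, and let $k\ge0$ be the least integer such that $B$ is $4^kt$-unresolved. Then $\eta_i^2/t\le64^{1-k}w_i(\ell,4^kt)$. Lemma 1 now gives

$$\sum_i\eta_i^2/t\lesssim\sum_{k\ge0}64^{-k}4^kD(\ell,t)\lesssim D(\ell,t).\qquad∎$$

### B. Proof of Theorem 1

**The prior.** Let $\gamma\in(0,1)$ be a small constant depending only on $\kappa$, to be fixed below, and let $\rho=a\rho_*$. Choose a partition attaining $D'=D(\lambda,\gamma^2/n)$. By Lemma 1(i), $\gamma^2D/12\le D'\le D$.

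For a block $B$ of size $w$, let $\Lambda$ be the diagonal matrix of its eigenvalues, in increasing order. Set

$$\sigma^2=\rho w/D',\qquad d=\sigma\operatorname{diag}(-1,1,-1,\dots).$$

Draw $U$ from the Haar measure on $SO(w)$, independently for each block. Let $C^\circ$ and $\Delta$ be block diagonal, with blocks $U\Lambda U^{\mathsf T}$ and $UdU^{\mathsf T}$. They commute, $C^\circ$ has spectrum $\lambda$, and $\|\Delta\|_F^2=\rho$.

If $D\le n$, then $\sigma^2\le a$. If $D>n$ and $a\le\gamma^4/12$, then

$$\sigma^2\le\frac{12aw}{\gamma^2\sqrt{nD}}\le\frac{\gamma^2w}n\le\gamma^2\kappa.\tag{7}$$

For small $\gamma$ and $a_\kappa$, we thus have $\sigma\le1/(2\kappa)$ in both cases. The prior is then supported on $\mathcal P(\lambda,\rho)$.

**Reduction to a posterior mean.** Let $\mathcal T=(x_r,y_r)_{r<n}$. We shall prove that

$$|\mathbb E[y_nf(x_n,\mathcal T)]|\lesssim\sqrt a\qquad\text{whenever }|f|\le1.\tag{8}$$

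This is the second assertion of the theorem. By exchangeability, it also gives $\mathbb E[\hat y_r\hat y_{r'}y_ry_{r'}]\lesssim\sqrt a$ for $r\ne r'$. Hence $\mathbb E(\hat y^{\mathsf T}y/n)^2\le1/n+O(\sqrt a)$. The first assertion follows, since $\operatorname{err}(\hat y)=\frac12(1-|\hat y^{\mathsf T}y|/n)$.

For $s\in[-1,1]$, let $\mathbb E_s$ refer to the model in which $x_n$ has covariance $C^\circ+s\Delta$. With $\nu=1/(4\kappa)$, write

$$x_n=x'+\sqrt\nu\,g,\qquad x'\sim\mathcal N(0,C^\circ+s\Delta-\nu I),$$

where $g$ is standard Gaussian and independent of everything else. Given the covariances, the density $\mathsf p_s$ of $x_n$ satisfies $\partial_s\mathsf p_s=\frac12\langle\Delta,\nabla^2\mathsf p_s\rangle$. Placing the derivatives on the density of $\sqrt\nu g$ gives

$$\frac d{ds}\mathbb E_sf=\frac1{2\nu}\mathbb E_s\big[f\,\langle\Delta,gg^{\mathsf T}-I\rangle\big].$$

Since $f$ depends only on $(x',g,\mathcal T)$, we may replace $\Delta$ here by $M=\mathbb E_s[\Delta\mid x',\mathcal T]$. By Cauchy–Schwarz, the derivative is $\lesssim(\mathbb E_s\|M\|_F^2)^{1/2}$ in absolute value. As $\mathbb E[y_nf]=\frac12(\mathbb E_1f-\mathbb E_{-1}f)$, it suffices to show that $\mathbb E_s\|M\|_F^2\lesssim a$.

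If $D\le n$, this is immediate from $\|\Delta\|_F^2=a$. Suppose $D>n$. We claim that each block $M_B$ of $M$ satisfies

$$\mathbb E_s\|M_B\|_F^2\lesssim n\sigma^4+\sigma^2.\tag{9}$$

Summing (9) over the blocks gives $n\rho^2/D'+\rho p/D'\lesssim a^2+ap/\sqrt{nD}\lesssim a$, as required.

**The posterior of one block.** The blocks are independent under the posterior, so we fix one and restrict all vectors to it. Since $\|M_B\|_F^2\le w\sigma^2$, we may assume $w\ge3$. Put $\epsilon=\gamma\sqrt{w/n}$. Both $\sigma$ and the range of the diagonal of $\Lambda$ are at most $\epsilon$.

Write $(\Lambda+yd)^{-1}=A-yG$ for $y=\pm1$, where

$$A=\Lambda(\Lambda^2-\sigma^2I)^{-1},\qquad G=d(\Lambda^2-\sigma^2I)^{-1},$$

and put $A_*=(\Lambda+sd-\nu I)^{-1}$. Then $\|G\|\lesssim\sigma$, and the diagonals of $A$ and $A_*$ have range $\lesssim\epsilon$. Define $\bar A$ by replacing each entry $A_{2k,2k}$ with $A_{2k-1,2k-1}$. The diagonal of $A$ is monotone, so $\|A-\bar A\|_F\lesssim\epsilon$.

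Set

$$R=\sum_{r<n}(x_rx_r^{\mathsf T}-\Lambda_{11}I),\qquad T=\sum_{r<n}y_r(x_rx_r^{\mathsf T}-\Lambda_{11}I).$$

For $u\in[0,1]$, let $\pi_u$ have density proportional to $e^{-V_0-uV_1}$ with respect to Haar measure, where

$$2V_0=\langle U\bar AU^{\mathsf T},R\rangle,$$

$$2V_1=\langle U(A-\bar A)U^{\mathsf T},R\rangle-\langle UGU^{\mathsf T},T\rangle+\langle UA_*U^{\mathsf T},x'x'^{\mathsf T}\rangle.$$

The posterior of $U$ is $\pi_1$. Indeed, the Gaussian determinants do not depend on $U$, and adding a multiple of $I$ to $P$ or $Q$ changes $\langle UPU^{\mathsf T},Q\rangle$ only by a constant.

Given $U$ and the labels, the means of $R$ and $T$ have norm at most $2n\epsilon\le2\sqrt{nw}$. Apply the usual deviation bound for sample covariances [16, Theorem 4.6.1] to each class. Since $w\le\kappa n$, with probability at least $1-e^{-w}$,

$$\|R\|+\|T\|\lesssim\sqrt{nw},\qquad\|x'\|^2\lesssim w,\tag{10}$$

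with constants independent of $\gamma$. The complementary event contributes at most $w\sigma^2e^{-w}\le\sigma^2$ to (9). From now on assume (10).

Give $SO(w)$ the Frobenius metric, whose Ricci curvature is $(w-2)/4\ge w/12$. For symmetric $P,Q$, differentiating $F(U)=\langle UPU^{\mathsf T},Q\rangle$ along geodesics shows that

$$\|\nabla F\|\le2\min\{\|P\|\|Q\|_F,\ \|P\|_F\|Q\|\},\qquad\|\nabla^2F\|\le4\|P\|\|Q\|.$$

After subtracting multiples of $I$ from $\bar A$ and $A_*$, we obtain

$$\|\nabla^2(V_0+uV_1)\|\lesssim\epsilon\sqrt{nw}+\epsilon w\lesssim\gamma w,$$

$$\|\nabla V_1\|\lesssim\epsilon\sqrt{nw}+\sigma w\sqrt n+\epsilon w\lesssim w(1+\sigma\sqrt n).$$

Fix $\gamma$ so that the first bound is at most $w/24$. The Bakry–Émery criterion [15, Section 4.4] says that $\mathrm{Ric}+\nabla^2V\ge k>0$ implies a Poincaré inequality with constant $1/k$ for the measure proportional to $e^{-V}$. Every $\pi_u$ therefore has Poincaré constant at most $24/w$.

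Take $F(U)=\langle UdU^{\mathsf T},Q\rangle$ with $\|Q\|_F=1$. Then $\|\nabla F\|\le2\sigma$, so

$$\Big|\frac d{du}\pi_u(F)\Big|=|\operatorname{Cov}_{\pi_u}(F,V_1)|\lesssim\sigma(1+\sigma\sqrt n).$$

Finally, $\pi_0$ is invariant under right multiplication by the quarter turn in each coordinate plane $(2k-1,2k)$, because this rotation commutes with $\bar A$. The paired entries of $d$ therefore cancel in $\pi_0(F)$. At most one entry is unpaired, so $|\pi_0(F)|\le\sigma$. Integrating in $u$ and maximizing over $Q$ gives $\|M_B\|_F\lesssim\sigma+\sigma^2\sqrt n$. This proves (9). ∎

### C. Proof of Theorem 3

Condition on the labels. For each pilot point, let $\xi_r$ be an independent copy of $x_r$, and put

$$H=\frac1m\sum_r(x_r\xi_r^{\mathsf T}+\xi_rx_r^{\mathsf T}).$$

This is the derivative of $S$ in the direction $\xi$. Given the pilot, $H$ is centered Gaussian. Since $\|C_1\|,\|C_2\|\le2\kappa$, every symmetric $M$ satisfies

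$$\mathbb E_\xi\langle H,M\rangle^2\le\omega\|M\|_F^2,\qquad\omega\triangleq8\kappa\|S\|/m.\tag{11}$$

Every fixed moment of $\|S\|$ is $\lesssim1$, because $p\lesssim m$ [16].

**Proof of (3).** We express the left side as a variance. Work in a basis in which $C_1$ and $C_2$ are diagonal.

By Lemma 2(i), the sum in (3) does not depend on the choice of eigenvectors and is a bounded continuous function of $S$. We may therefore compute eigenvalues and eigenvectors from $S+\varepsilon\operatorname{diag}(1,\dots,p)$ and let $\varepsilon\to0$ at the end. This matrix has simple spectrum almost surely, since its discriminant is a polynomial in the data that is nonzero at the origin.

For $z$ in the upper half-plane, let $\Pi(z)$ be the projector onto the unit vector $u\mapsto\sqrt{2\Im z}\,e^{\mathrm izu}$ of $L^2(0,\infty)$. In Hilbert–Schmidt norm,

$$\|\Pi(z)-\Pi(z')\|^2=\frac{2|z-z'|^2}{|z-\overline{z'}|^2}.$$

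Let $f_1,f_2,\dots$ be the coordinates of $\Pi$ in an orthonormal basis of the real space of self-adjoint Hilbert–Schmidt operators. With $z_i=\ell_i+\mathrm i\eta_i$, we get

$$\sum_k(f_k(z_i)-f_k(z_j))^2=2\psi_{ij},\qquad\sum_k(df_k)^2=\frac{|dz|^2}{2(\Im z)^2}.\tag{12}$$

Define $F_k=\sum_if_k(z_i)v_iv_i^{\mathsf T}$. Then

$$\sum_k\|F_k\Delta-\Delta F_k\|_F^2=2\sum_{i,j}\psi_{ij}(v_i^{\mathsf T}\Delta v_j)^2.$$

The law of the pilot is invariant under sign changes of the coordinates, and such a change conjugates $F_k$ by the same signs. Hence $\mathbb EF_k$ is diagonal, and $F_k\Delta-\Delta F_k$ has mean zero.

Let $\dot F_k$ be the derivative of $F_k$ in the direction $\xi$. In the basis $(v_i)$, its off-diagonal entries are

$$\frac{f_k(z_i)-f_k(z_j)}{\ell_i-\ell_j}H_{ij},$$

and its diagonal entries are the derivatives of $f_k(z_i)$. By Lemma 2(i) and (12), $F_k$ is a continuous function of $S$ that is locally Lipschitz, with a uniform constant, outside an algebraic set. It is therefore Lipschitz. The Gaussian Poincaré inequality, applied to each entry, gives

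$$\mathbb E\|F_k\Delta-\Delta F_k\|_F^2\le4\,\mathbb E\|\dot F_k\Delta\|_F^2.$$

By (11), $\mathbb E_\xi\|\mathcal L(H)\|^2\le\omega\|\mathcal L\|_{\rm HS}^2$ for every linear map $\mathcal L$; we use this for the off-diagonal part of $\dot F_k$. For the diagonal part, $\ell_i$ and $\eta_i$ are respectively $1$- and $6$-Lipschitz in $S$, so $\mathbb E_\xi|\dot z_i|^2\le37\omega$. With (12) and Lemma 2, this yields

$$\sum_k\mathbb E_\xi\|\dot F_k\Delta\|_F^2\lesssim\omega\sum_i\|\Delta v_i\|^2\Big(\sum_{j\ne i}\frac{\psi_{ij}}{(\ell_i-\ell_j)^2}+\frac1{\eta_i^2}\Big)\lesssim\frac\omega t\|\Delta\|_F^2.$$

Since $\mathbb E\omega\lesssim1/n$ and $t=L/n$, (3) follows.

**Proof of (4).** The second bound follows from the first, because Lemmas 1 and 2 give

$$\sum_{i,j}\varphi_{ij}\lesssim L\,D(\ell(S),1/n)\lesssim L\big(D+n\|\ell(S)-\lambda\|^2\big).$$

For the first bound, choose a strictly increasing vector $\lambda'$ with $\|\lambda'-\lambda\|^2\le1/n$. Let $C'$ have eigenvalues $\lambda'$ and the corresponding eigenvectors of $C^\circ$. In the rest of this proof, $\varphi$ and $\psi$ are the deterministic weights (1) of $\lambda'$ with $t=1/n$. Put $b_{ij}=\psi_{ij}/(\lambda'_i-\lambda'_j)$ and $b_{ii}=0$. Lemmas 1 and 2 give

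$$\sum_{i,j}\varphi_{ij}\lesssim D,\qquad\sum_jb_{ij}^2\le\sum_{j\ne i}\frac{\psi_{ij}}{(\lambda'_i-\lambda'_j)^2}\lesssim n.\tag{13}$$

*Step 1: a deterministic inequality.* For $\delta\in\mathbb R^p$ and $c\in[0,\bar c]^p$, we claim that

$$\Big|\sum_{i,j}b_{ij}(\delta_i-\delta_j)c_ic_j\Big|\lesssim\bar c^{\,2}\sqrt{nD}\,\|\delta\|.\tag{14}$$

The sum equals $2\sum_i\delta_ic_i\sum_jb_{ij}c_j$. By Cauchy–Schwarz, it suffices to show

$$\sum_ic_i\Big(\sum_jb_{ij}c_j\Big)^2=\sum_{i,j,k}c_ic_jc_k\,b_{ij}b_{ik}\lesssim\bar c^{\,3}nD.$$

The terms with $j=k$ contribute $\lesssim\bar c^{\,3}np\le\bar c^{\,3}nD$. For the others we use the three-term cancellation familiar from Dyson Brownian motion. Let $i<j<k$, with gaps $\tau=\lambda'_j-\lambda'_i$ and $\tau'=\lambda'_k-\lambda'_j$. Then

$$\begin{aligned}b_{ij}b_{ik}+b_{ji}b_{jk}+b_{ki}b_{kj}&=\frac{\psi_{ij}(\psi_{ik}-\psi_{jk})}{\tau(\tau+\tau')}+\frac{\psi_{jk}(\psi_{ik}-\psi_{ij})}{\tau'(\tau+\tau')}\\&\le\frac{\psi_{ij}}{\tau^2}\varphi_{jk}+\frac{\psi_{jk}}{\tau'^2}\varphi_{ij}.\end{aligned}$$

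By (13), the last expression sums to $\lesssim nD$. This proves (14).

*Step 2: interpolation.* Let $\bar S=C^\circ+\bar y\Delta$ be the mean of $S$, where $\bar y$ is the average pilot label. For $u\in[0,1]$, put

$$S_u=C'+u(S-\bar S),\qquad\Phi(M)=\|\ell(M)-\lambda'\|^2,\qquad e(u)=\mathbb E\Phi(S_u).$$

The discriminant argument above shows that, for all but finitely many $u$, the spectrum of $S_u$ is almost surely simple.

For smooth $\chi$ with bounded Hessian, Gaussian integration by parts gives

$$\mathbb E\langle S-\bar S,\nabla\chi(S)\rangle=\tfrac12\mathbb E\nabla^2\chi(S)[H,H].$$

Now $\Phi(M)=\|M\|_F^2+\|\lambda'\|^2-2h(M)$, where $h(M)=\max_{O\in O(p)}\langle M,OC'O^{\mathsf T}\rangle$. The function $h$ is convex and Lipschitz, and it is smooth at matrices with simple spectrum. Mollify $h$ and apply Fatou's lemma to its nonnegative Hessian. This gives, for almost every $u$,

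$$e'(u)\le\tfrac u2\,\mathbb E\nabla^2\Phi(S_u)[H,H].\tag{15}$$

*Step 3: the Hessian.* Work in the eigenbasis of $S_u$, and write $\ell=\ell(S_u)$ and $\delta=\ell-\lambda'$. Second-order perturbation of eigenvalues gives

$$\tfrac12\nabla^2\Phi(S_u)[H,H]=\sum_iH_{ii}^2+\sum_{i\ne j}\Big(1-\frac{\lambda'_i-\lambda'_j}{\ell_i-\ell_j}\Big)H_{ij}^2.$$

For $x>0$, we have $1-1/x\le\min\{1,x-1\}\le\varphi_{ij}+\psi_{ij}(x-1)$. Taking $x=(\ell_i-\ell_j)/(\lambda'_i-\lambda'_j)$, we get

$$\tfrac12\nabla^2\Phi(S_u)[H,H]\le\sum_{i,j}\big(\varphi_{ij}+b_{ij}(\delta_i-\delta_j)\big)H_{ij}^2.\tag{16}$$

Split $S=S^{(1)}+S^{(2)}$ according to the classes. Then

$$m\,\mathbb E_\xi H_{ij}^2=\sum_{k=1}^2\Big((C_k)_{ii}S^{(k)}_{jj}+(C_k)_{jj}S^{(k)}_{ii}+2(C_k)_{ij}S^{(k)}_{ij}\Big).$$

This is $\lesssim\|S\|$, so the terms $\varphi_{ij}$ in (16) contribute $\lesssim\|S\|D/n$.

For the terms $b_{ij}(\delta_i-\delta_j)$, the first two summands have the form

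$$c_ic_j'+c_jc_i'=(c+c')_i(c+c')_j-c_ic_j-c_i'c_j'$$

with $c,c'\ge0$, so (14) applies to them. For the third summand, use $|b_{ij}|\lesssim\sqrt n$, $\sum_j|(C_k)_{ij}S^{(k)}_{ij}|\lesssim\|S\|$, and $\sum_i|\delta_i|\le\sqrt D\|\delta\|$. Together, these terms contribute $\lesssim(1+\|S\|)^2\sqrt{D/n}\,\|\delta\|$.

Thus (15) gives $e'(u)\lesssim D/n+e(u)$. Since $e(0)=0$, Grönwall's lemma yields $e(1)\lesssim D/n$.

Finally, $\|S-S_1\|_F\le n^{-1/2}+\kappa\sqrt p\,|\bar y|$, and $\mathbb E\bar y^2=1/m$. The Hoffman–Wielandt inequality and $p\le D$ complete the proof. ∎

### D. Proof of Theorem 2

We use the following case of [17, Theorem 5.1]. Let $a_1,\dots,a_N$ be independent centered random vectors in any dimension. Suppose that their marginals along unit vectors have sub-exponential norm at most $b$. Then, with probability at least $1-(1+3\log N)e^{-2\sqrt N}$,

$$\|[a_1,\dots,a_N]\|\lesssim b\sqrt N+\max_r\|a_r\|.\tag{17}$$

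We also use Gaussian hypercontractivity: a polynomial $Y$ of degree $k$ in Gaussian variables satisfies $\|Y\|_{L^q}\le q^{k/2}\|Y\|_{L^2}$ for $q\ge2$.

The claimed bound decreases in $\rho$ and is trivial for $\rho<1$. We may thus assume $\rho=\|\Delta\|_F^2\ge1$. Note that $\rho\le\kappa^2p\lesssim n$.

Consider one run of the algorithm, with non-pilot folds $I$ and $J$. Condition on the pilot and on all labels. In the basis $(v_i)$,

$$K(x,x')=\langle\Psi(x),\Psi(x')\rangle,\qquad\Psi(x)=(\sqrt{\varphi_{ij}}\,x_ix_j)_{i,j}\in\mathbb R^{p^2}.$$

Write $\Psi(x_r)=\mu_0+y_r\mu+\zeta_r$, where $\mu_0=(\sqrt{\varphi_{ij}}C^\circ_{ij})$ and $\mu=(\sqrt{\varphi_{ij}}\Delta_{ij})$. The vectors $\zeta_r$ are independent and centered. Their unit marginals are Gaussian quadratic forms with variance $\lesssim1$, hence with sub-exponential norm $\lesssim1$. Put

$$N_\varphi=\sum_{i,j}\varphi_{ij},\qquad\Gamma=N_\varphi+n+D.$$

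**Norms of the noise vectors.** We have $\mathbb E\|\zeta_r\|^2\lesssim N_\varphi$. The derivative of $\|\zeta_r\|^2$ in the $i$th coordinate of $x_r$ has $L^2$ norm $\lesssim\sum_j\varphi_{ij}\le p$. The Poincaré inequality therefore gives $\operatorname{Var}\|\zeta_r\|^2\lesssim pN_\varphi$. By hypercontractivity and a union bound, with probability $1-O(1/n)$,

$$\max_r\|\zeta_r\|^2\lesssim N_\varphi+\sqrt{pN_\varphi}\log^2n\lesssim N_\varphi+p\log^4n\lesssim\Gamma.$$

The last step uses (5) and $n+p^3/n\ge pn^{1/3}$.

**Norm of the noise matrix.** Let $Z_I$ and $Z_J$ have columns $\zeta_r$ for $r\in I$ and $r\in J$. For a fixed unit vector $v$, the quantity $\|Z_J^{\mathsf T}v\|^2$ is a sum of independent variables with bounded moments. Markov's inequality for its centered fourth moment shows that it is $\lesssim n$ with probability $1-O(n^{-2})$.

Apply this in the direction of $\mu$ and, conditionally, in the direction of each $\zeta_r$ with $r\in I$. Treat $Z_I^{\mathsf T}\mu$ in the same way. With probability $1-O(1/n)$,

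$$\|Z_I^{\mathsf T}\mu\|+\|Z_J^{\mathsf T}\mu\|\lesssim\sqrt n\|\mu\|,\qquad\max_{r\in I}\|Z_J^{\mathsf T}\zeta_r\|\lesssim\sqrt{n\Gamma}.$$

A first use of (17) gives $\|Z_J\|\lesssim\sqrt\Gamma$. A second use, for the columns $Z_J^{\mathsf T}\zeta_r$ and conditionally on $Z_J$, gives

$$\|Z_J^{\mathsf T}Z_I\|\lesssim\sqrt{n\Gamma}$$

with probability $1-O(1/n)$.

**Singular vectors.** Centering rows and columns removes $\mu_0$ exactly. Let $\bar y_I$ and $\bar y_J$ be the average labels of the two folds. On the events above, the centered kernel matrix equals $\|\mu\|^2y_Iy_J^{\mathsf T}+W$, where

$$\|W\|\lesssim n\|\mu\|+\sqrt{n\Gamma}+n\|\mu\|^2(|\bar y_I|+|\bar y_J|).$$

By Wedin's perturbation bound, up to one common sign, its leading singular vectors are within $O(\|W\|/(n\|\mu\|^2))$ of $y_I/\sqrt{|I|}$ and $y_J/\sqrt{|J|}$. Each wrong sign contributes at least $1/n$ to a squared distance. The fraction of errors is therefore

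$$\lesssim\frac1{\|\mu\|^2}+\frac{\Gamma}{n\|\mu\|^4}+\bar y_I^2+\bar y_J^2.$$

By (3) and Markov's inequality, $\|\mu\|^2\ge\rho/2$ except with probability $\lesssim1/L$. By (4), $\mathbb E\Gamma\lesssim LD+n$. The expected error of the run is thus

$$\lesssim\frac1L+\frac1\rho+\frac{LD+n}{n\rho^2}+\frac1n\lesssim\frac1L+\frac1\rho+\frac{LD}{n\rho^2}.$$

The two runs are aligned correctly whenever each makes fewer than $|I_3|/4$ errors. The final error is therefore at most a constant times the sum of their errors. ∎

## V. CONCLUSION

For two centered Gaussian classes with commuting covariances and a well-conditioned average, the difficulty of clustering is governed by the groups of eigenvalues that the sample cannot resolve. When $n\asymp p$, one such group contains a constant fraction of the spectrum, and the rate $\sqrt p$ of [1] is optimal. With more samples, a banded quadratic kernel exploits the resolved part of the spectrum at the best possible rate. Our bounds do not identify the constant at the transition. Unequal means, more than two classes and approximately commuting covariances are not covered.
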